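\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\renewcommand{\qedsymbol}{$\blacksquare$}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cRH}{\mathcal{RH}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rT}{\mathrm{T}}
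\newcommand{\rd}{\mathrm{d}}
\newcommand{\rin}{\mathrm{in}}
\newcommand{\rout}{\mathrm{out}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\epsilon}

\title{Coherent Quantum Weighted $\cH_\infty$ Control\\
with a Fixed Number of Field Channels Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the coherent quantum weighted $\cH_\infty$ control problem
posed by Sichani and Petersen. The controller is a physically realizable linear
quantum system of any order. Its field channels are prescribed by the plant, so
that no further vacuum fields may be added. We prove that no algorithm decides,
from rational data, whether a stabilizing controller with cost strictly below a
given level exists. This holds for one fixed static plant and weights of fixed
dimensions and bounded degree, and it holds both for general and for passive
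controllers. Hence no computable system of Riccati equations or matrix
inequalities characterizes solvability, the required controller order has no
computable bound, and the optimality of a given controller is undecidable. The
proof reduces Hilbert's tenth problem to the control problem, with integers
represented by the phases of nearly extremal lossless filters. The result concerns
exact comparison with the level and does not exclude approximation of the optimal
cost.
\end{abstract}

\section{Introduction}

In coherent quantum feedback, a quantum plant is controlled by another quantum
system, and the signals in the loop are never measured. For linear systems, the
controller must be an open quantum harmonic oscillator. This requirement, known as
physical realizability (PR), is a set of quadratic equations on the state-space
matrices \cite{JNP} or on the transfer matrix \cite{ShP,SP}. It is the main
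obstacle to carrying classical synthesis over to the quantum setting \cite{NJP}.

The coherent $\cH_\infty$ theory of James, Nurdin and Petersen \cite{JNP} avoids
this obstacle. A controller is found from two Riccati equations and is then made
realizable by adding vacuum inputs which do not enter the $\cH_\infty$ norm.
Passive systems are treated in \cite{MP}, the number of added inputs is studied in
\cite{VP}, and a recent design for disturbance feedforward plants needs only
Lyapunov equations \cite{ZP}. Sichani and Petersen \cite{SP}, continuing
\cite{SPV}, posed the problem in which every field of the controller is part of
the interconnection and may be weighted in the cost. Their Youla--Ku\v{c}era
parameterization turns it into a model matching problem with a convex cost and a
quadratic equality constraint. They left the development of an algorithm for future
work. Without the constraint, solvability at a given level is equivalent to a finite
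system of linear matrix inequalities \cite{GA}, and it is natural to look for a
quantum counterpart of this criterion.

In the present paper, we show that no such counterpart exists. For every
recursively enumerable set $\cS\subset\mN$, Theorem~\ref{thm:main} provides a
static plant and a computable sequence of stable weights, indexed by $m\in\mN$,
with the following property. If $m\in\cS$, then a passive stabilizing controller
has cost less than $1$. If $m\notin\cS$, then the minimum of the cost over all
stabilizing PR controllers, passive or not and of any order, equals $1$. The
weights have rational coefficients, fixed dimensions and bounded McMillan degree.
The plant only permutes its fields, so the difficulty does not come from
stabilization. It comes from the PR constraint alone.

Several negative results in control theory are related to ours. Static output
feedback stabilization \cite{Lof} and $\cH_\infty$ approximation of prescribed
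degree \cite{RA} are NP-hard, but they are decidable by Tarski's theorem
\cite{Tar}, because the order is bounded. Decentralized model matching can have a
nonrational optimum \cite{Meg}. Simultaneous stabilizability of three plants is
``rationally undecidable'' \cite{BG}, which means that it is not a semialgebraic
condition and does not by itself exclude an algorithm. Algorithmic undecidability
is known for the comparison of the joint spectral radius with $1$ \cite{BT}, and
for quantum control by sequences of operations from a finite set \cite{BP}. In
these two problems the unknown is a word in a finite alphabet. Here it is a single
linear time-invariant controller, and the discrete structure has to be extracted
from analytic function theory.

The proof has three parts. First, a lossless filter which nearly attains a sharp
gain bound is close to an explicit outer function, and the phase of this function
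supplies the integers. The bound is a mean-square version of the two-constants
theorem, of the kind used in bounded extremal problems \cite{BL}. The passage from
approximate integers to Diophantine equations follows Richardson \cite{Ric}, and we
remove an unknown period by homogenization, as in \cite{OPSW}. Second, polynomial
inequalities are expressed by linear relations among unit vectors, in the spirit of
universality theorems for linkages \cite{KM}. Third, one strict $\cH_\infty$
inequality forces an unstructured controller to be close to a direct sum of such
filters and of constant unitary blocks which store the unit vectors. This is the
main difficulty, because a strict inequality cannot impose any structure exactly.
We bound the structural errors in terms of the slack in the inequality, and arrange
for the slack to be determined by the computation which the blocks perform. If the
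Diophantine equation has no solution, the slack is at most a small multiple of
itself, which is impossible.

The material is arranged as follows. Section~\ref{sec:not} fixes the notation.
Sections~\ref{sec:PR} and~\ref{sec:problem} recall the PR condition and the control
problem. Section~\ref{sec:filters} encodes integers by filters.
Section~\ref{sec:weights} constructs the weights, and Section~\ref{sec:controllers}
analyses the controllers for these weights. The main theorem and its corollaries
are proved in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes
the paper. Appendices~\ref{app:spheres}--\ref{app:smooth} contain three auxiliary
arguments.

\section{Notation}\label{sec:not}

Vectors are columns, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator
norm, and $(\cdot)^*$ is the conjugate transpose. The standard basis of $\mC^2$ is
$e_1,e_2$, and $x_+:=\max(x,0)$. Transfer functions are written in the variable
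$z=(s-1)/(s+1)$, which maps the closed right half-plane, together with $s=\infty$,
onto the closed unit disc. Points of the unit circle $\mT$ are written as
$e^{i\theta}$, and its open right and left halves are denoted by $\mT_+$ and
$\mT_-$. Integrals are taken with respect to $\rd\theta/2\pi$, over $\mT$ unless
indicated otherwise.

The ring of complex rational functions without poles in the closed disc is denoted
by $\cA$. The space $\cRH_\infty$ consists of the matrices over $\cA$ with real
coefficients. For a polynomial $p$, the congruence $F\equiv G \bmod p$ means that
$(F-G)/p$ has entries in $\cA$. We put $F^\#(z):=\overline{F(\overline z)}$,
entrywise. A square matrix over $\cA$ is \emph{inner} if it is unitary on $\mT$.
We use the basic properties of outer functions \cite{Gar} and two standard facts
\cite{ZDG}. A rational matrix function which is bounded and positive definite on
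$\mT$ equals $F^*F$ there for some $F$ over $\cA$. A matrix over $\cA$ with
orthonormal columns on $\mT$ can be completed to an inner matrix by adding columns.

The letter $C$ denotes positive constants which may change from line to line, and
$O(\delta)$ is a quantity of norm at most $C\delta$.

\section{Linear Quantum Stochastic Systems and Physical Realizability}
\label{sec:PR}

An open quantum harmonic oscillator with $\nu$ input and $\nu$ output fields is
governed by the quantum stochastic differential equations
\[
 \rd X=\mathsf{A}X\,\rd t+\mathsf{B}\,\rd W,\qquad
 \rd Y=\mathsf{C}X\,\rd t+\mathsf{D}\,\rd W,
\]
where $W$ and $Y$ each consist of $2\nu$ field quadratures. The matrices are real
and satisfy
\[
 \mathsf{A}=2\Theta\mathsf{R}-\tfrac12\mathsf{B}J\mathsf{B}^\rT\Theta^{-1},\qquad
 \mathsf{C}=-\mathsf{D}J\mathsf{B}^\rT\Theta^{-1},\qquad
 J:=\begin{bmatrix}0&I\\-I&0\end{bmatrix},
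\]
with $\Theta$ antisymmetric and nonsingular, $\mathsf{R}$ symmetric, and
$\mathsf{D}$ orthogonal and symplectic. A transfer matrix is PR if it has a minimal
realization of this form. The following lemma gives the frequency domain criterion.

\begin{lem}[{\cite[Section~5]{SP}}]\label{lem:PR}
A proper real rational matrix $\Gamma(s)$ of order $2\nu$ is PR if and only if
$\Gamma(-s)^\rT J\Gamma(s)=J$ and the value of $\Gamma$ at $s=\infty$ is
orthogonal.
\end{lem}

It is convenient to pass to the annihilation-creation form. Any real rational
matrix $\Gamma$ with even dimensions satisfies
\begin{equation}\label{doubled}
 \Xi\Gamma\Xi^*=\begin{bmatrix}\Gamma_1&\Gamma_2^\#\\ \Gamma_2&\Gamma_1^\#\end{bmatrix},
 \qquad
 \Xi:=\frac1{\sqrt2}\begin{bmatrix}I&iI\\ I&-iI\end{bmatrix},
\end{equation}
where the unitary matrices $\Xi$ have the appropriate orders. Since
$\Xi J\Xi^*=-i\diag(I,-I)$, a stable PR system satisfies
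\begin{equation}\label{PRc}
 \Gamma_1^*\Gamma_1-\Gamma_2^*\Gamma_2=I\quad\text{on }\mT.
\end{equation}
For a matrix $F$ over $\cA$, put $\langle F\rangle:=\Xi^*\diag(F,F^\#)\Xi$. This
matrix belongs to $\cRH_\infty$ and has the same $\cH_\infty$ norm as $F$. Its
coefficients are rational if those of $F$ lie in $\mQ(i)$. If $F$ is inner, then
$\langle F\rangle$ is PR by Lemma~\ref{lem:PR}. Such systems are called
\emph{passive}.

\section{Coherent Quantum Weighted $\cH_\infty$ Control Problem}
\label{sec:problem}

Let the fields of a PR plant $P$ be partitioned into exogenous fields and fields
connected to the controller. A square controller $K$ gives the closed-loop transfer
matrix
\[
 G=P_{11}+P_{12}K(I-P_{22}K)^{-1}P_{21}.
\]
Exogenous fields of the controller, if there are any, are routed through $P$. Let
$\cK$ be the set of PR controllers, of all orders, for which the loop is well posed
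and internally stable. For given weights $W_\rin,W_\rout\in\cRH_\infty$, the
problem of \cite[Section~8.2]{SP} is
\begin{equation}\label{problem}
 \gamma(K):=\|W_\rout GW_\rin\|_\infty\longrightarrow\min,\qquad K\in\cK.
\end{equation}
Its suboptimal version asks whether $\gamma(K)$ is less than a given level for some
$K\in\cK$. We normalize the level to $1$.

We will only need the static plant
\begin{equation}\label{plant}
 P_{11}=\begin{bmatrix}0&0\\0&I_{2\nu_0}\end{bmatrix},\qquad
 P_{12}=\begin{bmatrix}I_{2\nu}\\0\end{bmatrix},\qquad
 P_{21}=\begin{bmatrix}I_{2\nu}&0\end{bmatrix},\qquad P_{22}=0,
\end{equation}
where the quadratures are listed group by group. It permutes three groups of fields
and is therefore passive. Here $G=\diag(K,I)$, the Youla--Ku\v{c}era parameter is
$K$ itself, and $\cK$ consists of the stable PR systems with $\nu$ fields. Given
matrices $T_0,T_1,T_2$ over $\cA$ of compatible sizes, we take
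\begin{equation}\label{WW}
 W_\rout:=\begin{bmatrix}\langle T_1\rangle&\langle T_0\rangle\end{bmatrix},\quad
 W_\rin:=\begin{bmatrix}\langle T_2\rangle\\ I\end{bmatrix},\quad\text{so that}\quad
 \gamma(K)=\|\langle T_0\rangle+\langle T_1\rangle K\langle T_2\rangle\|_\infty .
\end{equation}

\section{Encoding of Integers by Lossless Filters}\label{sec:filters}

\subsection{Filters and Admissible Pairs}

Consider the following functions on $\mT$:
\[
 a_1:=\frac{3-\cos2\theta-\cos\theta}{8},\quad
 a_2:=\frac{3-\cos2\theta}{8},\quad
 a:=\max(a_1,a_2),\quad
 \rho:=1-\frac{a_1}{a_2}=\frac{\cos\theta}{2+2\sin^2\theta}.
\]
They satisfy $\frac18\le a_1\le\frac58$, $\frac14\le a_2\le\frac12$ and
$\int_{\mT_+}\rho=\frac18$. For $c=a$ and for $c=1$, the function
\[
 \Phi_c(\phi,\psi):=c(|\phi|^2-1)+a_1|1-\phi|^2+(c-a_1)|\psi|^2
\]
is convex in $(\phi,\psi)\in\mC^2$ at each point of $\mT$. These two functions are
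related by
\begin{equation}\label{PhiPhi}
 \Phi_a=\Phi_1+(1-a)(1-|\phi|^2-|\psi|^2).
\end{equation}

\begin{defn}
A pair $(\phi,\psi)\in\cA^2$ is \emph{admissible} if $\Phi_a(\phi,\psi)<0$ and
$\Phi_1(\phi,\psi)<0$ on $\mT$. A \emph{filter} is an inner $(3\times3)$-matrix
whose first column $(\phi,\psi,\chi)^\rT$ satisfies
\begin{equation}\label{filter}
 |\phi|^2+a_1|1-\phi|^2+(1-a_1)|\psi|^2+(1-a_2)|\chi|^2<1\quad\text{on }\mT.
\end{equation}
\end{defn}

By (\ref{PhiPhi}), the pair $(\phi,\psi)$ of a filter is admissible. An admissible
pair has $|\phi|<1$ in the closed disc, so we can define
\[
 g:=\frac{1+\phi}{1-\phi}\in\cA,\qquad f:=\frac{\psi}{1-\phi}\in\cA,\qquad
 \xi:=\Re g(0)-\frac78 .
\]
Division of the inequality $\Phi_c<0$ by $c|1-\phi|^2$ gives
$\Re g-1>(1-a_1/c)(|f|^2-1)$. On $\mT_+$, the choice $c=a=a_2$ yields
$\Re g-1+\rho>\rho|f|^2$. On $\mT_-$, the choices $c=a=a_1$ and $c=1$ yield
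$\Re g-1>\frac38(|f|^2-1)_+$. By integration,
\begin{equation}\label{budget}
 \int_{\mT_+}\rho|f|^2+\frac38\int_{\mT_-}(|f|^2-1)_+<\xi .
\end{equation}
For $0<\tau\le\frac12$, an admissible pair is called \emph{$\tau$-extremal} if
\begin{equation}\label{extremal}
 0<\xi<\tau,\qquad |f(0)|^4>(1-\tau)(6+4\sqrt2)\,\xi .
\end{equation}
For such a pair we put
\[
 \ell:=\Re\frac{f'(0)}{f(0)},\qquad \zeta:=\frac{f(i/2)}{f(0)} .
\]
The next lemma shows that $\ell$ and $\zeta$ approximate a logarithm and a complex
exponential. It involves the constant $\kappa:=4\pi/\log3$, which lies between $11$
and $12$.

\begin{lem}\label{lem:filter}
\begin{enumerate}
\item[(i)] There are absolute constants $\ell_*\in\mR$ and $\zeta_*\ne0$ such that
every $\tau$-extremal pair satisfies
\[
 \ell=\ell_*+\frac{\log\xi}{\pi}+O(\sqrt\tau),\qquad
 \zeta=\zeta_*\exp\Big(\frac{2i\log\xi}{\kappa}\Big)+O(\sqrt\tau),
\]
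with absolute constants in the error terms.
\item[(ii)] Let $0<\tau\le\frac12$. For every sufficiently small $\xi>0$, there is
a filter whose pair is $\tau$-extremal and has this value of $\xi$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $f_\xi$ be the outer function with $f_\xi(0)>0$ such that $|f_\xi|^2=2\xi/\rho$
on $\mT_+$ and $|f_\xi|=1$ on $\mT_-$. The geometric means of $|\cos\theta|$ and
$3-\cos2\theta$ are $\frac12$ and $\frac12(3+2\sqrt2)$, and $|\rho|$ has period
$\pi$. Hence
\[
 f_\xi(0)^4=(6+4\sqrt2)\,\xi .
\]
The function $h(z):=\frac12+\frac2\pi\arctan z$ has real part $1$ on $\mT_+$ and
$0$ on $\mT_-$. Therefore
\begin{equation}\label{outer}
 f_\xi=f_1\exp\Big(\frac{h\log\xi}{2}\Big),\qquad
 h'(0)=\frac2\pi,\qquad h(i/2)-h(0)=\frac{i\log3}{\pi}=\frac{4i}{\kappa}.
\end{equation}

(i) The quotient $F:=f/f_\xi$ is bounded and analytic in the disc. By
(\ref{budget}), $\int|F|^2\le\frac12+\frac12+\frac83\xi$, and by (\ref{extremal}),
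$|F(0)|^2>1-\tau\ge\frac12$. Thus $\int|F-F(0)|^2\le4\tau$. It follows that
$F'(0)/F(0)=O(\sqrt\tau)$ and $F(i/2)/F(0)=1+O(\sqrt\tau)$. Now (\ref{outer}) gives
the assertion with $\ell_*=\Re(f_1'(0)/f_1(0))$ and $\zeta_*=f_1(i/2)/f_1(0)$.

(ii) Let $\omega:=\min(1,2\xi/\rho)$ on $\mT_+$ and $\omega:=1$ elsewhere on $\mT$.
This function is continuous and positive, and
\[
 \int\log\omega-\log f_\xi(0)^2=\int_{\mT_+}\log\min\Big(\frac{\rho}{2\xi},1\Big)
 \longrightarrow0\quad\text{as }\xi\to0
\]
by dominated convergence. Hence, for all sufficiently small $\xi<\tau$,
\[
 \exp\Big(2\int\log\omega\Big)>(1-\tau)f_\xi(0)^4,\qquad
 \int\rho(\omega-1)=\int_{\mT_+}\min(\rho,2\xi)-\frac18<\xi-\frac18 .
\]
Both inequalities persist when $\omega$ is replaced by a sufficiently close
trigonometric polynomial with values in $(0,1)$. Write the latter as $|f|^2$, where
$f$ is a polynomial without zeros in the closed disc. Then (\ref{extremal}) holds,
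and $c_0:=\xi-\frac18-\int\rho(|f|^2-1)$ is positive. Choose $g\in\cA$, by partial
fractions, and $\wt f\in\cA$, by spectral factorization, so that on $\mT$
\[
 \Re g=1+\rho(|f|^2-1)+c_0,\qquad
 |\wt f|^2=\Re g-|f|^2=(1-\rho)(1-|f|^2)+c_0>0 .
\]
Then $\Re g(0)=\xi+\frac78$, and $\Re g>0$ in the closed disc. The column
$(\phi,\psi,\chi):=(g-1,\,2f,\,2\wt f)/(g+1)$ has entries in $\cA$ and norm $1$ on
$\mT$. For this column, (\ref{filter}) is equivalent to
$a_1|f|^2+a_2|\wt f|^2>a_1$, and the left-hand side equals $a_1+a_2c_0$. An inner
completion of the column is the required filter.
\end{proof}

\subsection{Reduction of a Diophantine Equation to Strict Inequalities}

Put $p_0:=z^2(z-i/2)$, and let
$\cP:=4I_2\otimes\begin{bmatrix}1&i&z&iz&z^2&iz^2\end{bmatrix}$. The \emph{data} of
a pair $(\phi,\psi)\in\cA^2$ are the unique vector $x\in\mR^{12}$ with
\[
 (\phi,\psi)^\rT\equiv\cP x\bmod p_0 .
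\]
The data depend real-linearly on the values of the pair at $0$ and $i/2$ and its
derivative at $0$, and they determine these values. If $F=\sum_kF_kz^k$, then the
remainder of $F$ modulo $p_0$ has the coefficients $F_0$, $F_1$ and
$\sum_{k\ge2}F_k(i/2)^{k-2}$. Hence the data of a filter lie in
$[-\frac12,\frac12]^{12}$. We say that
$x=(x^{(1)},\dots,x^{(N)},\tau)\in\mR^{12N+1}$ is \emph{formed from} $N$ pairs, or
from $N$ filters, if $x^{(1)},\dots,x^{(N)}$ are their data. The last entry $\tau$
may be any real number.

\begin{lem}\label{lem:dioph}
Let $\Delta(m,n)$ be a nonconstant polynomial with integer coefficients in $m$ and
$n=(n_1,\dots,n_{N-2})$. There are polynomials $H_1,\dots,H_r\in\mQ[m,x]$, where
$x\in\mR^{12N+1}$, such that $H:=\min_kH_k$ has the following properties for every
$m\in\mN$.
\begin{enumerate}
\item[(i)] If $\Delta(m,\cdot)$ has a zero in $\mZ^{N-2}$, then $H(m,x)>0$ for some
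$x\in[-\frac12,\frac12]^{12N+1}$ formed from $N$ filters.
\item[(ii)] Otherwise, $H(m,x)\le0$ for every $x$ formed from $N$ admissible pairs.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\xi_l,\ell_l,\zeta_l$ refer to the $l$th pair, and put
$\wh n_l:=(\ell_l-\ell_N)/(\ell_{N-1}-\ell_N)$ for $l\le N-2$. With a rational
number $\tau_0\in(0,\frac12]$ to be chosen, impose (\ref{extremal}) on every pair,
together with
\begin{gather}
 |\zeta_l-\zeta_N|^2<\tau\quad(l<N),\qquad 11<\ell_{N-1}-\ell_N<12,\label{c1}\\
 \Delta(m,\wh n)^2<\tfrac14,\qquad
 \tau\,(1+m^2+|\wh n|^2)^{\deg\Delta}<\tau_0 .\label{c2}
\end{gather}
The numbers $\xi_l$, $\ell_l$, $\Re\zeta_l$, $\Im\zeta_l$ and $|f(0)|^2$ are
rational functions of $x$ with rational coefficients. For $B>0$, the inequality
$A>(6+4\sqrt2)B$ is equivalent to $A-6B>0$ and $(A-6B)^2>32B^2$. Next, $A/B>0$ is
equivalent to $AB>0$, and the nonvanishing of a denominator $B$ is expressed by
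$B^2>0$. Thus all the conditions amount to finitely many inequalities $H_k(m,x)>0$
with $H_k\in\mQ[m,x]$.

Suppose they hold for an $x$ formed from admissible pairs. By
Lemma~\ref{lem:filter}(i) and the first condition in (\ref{c1}), there are integers
$n_l$ with $\log(\xi_l/\xi_N)=\pi\kappa n_l+O(\sqrt\tau)$. Hence
\[
 \ell_l-\ell_N=\kappa n_l+O(\sqrt\tau).
\]
If $\tau_0$ is small, the second condition in (\ref{c1}) forces $n_{N-1}=1$. The
vector $n=(n_1,\dots,n_{N-2})$ then satisfies $|n-\wh n|\le C\sqrt\tau(1+|\wh n|)$.
By the mean value theorem and (\ref{c2}),
\[
 |\Delta(m,n)-\Delta(m,\wh n)|
 \le C\sqrt\tau\,(1+m^2+|\wh n|^2)^{(\deg\Delta)/2}\le C\sqrt{\tau_0},
\]
where $C$ depends only on $\Delta$. Fix $\tau_0$ so that the last bound is less
than $\frac12$. Then the integer $\Delta(m,n)$ vanishes. This proves (ii).

Conversely, let $\Delta(m,n)=0$ with $n\in\mZ^{N-2}$, and put $n_{N-1}:=1$ and
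$n_N:=0$. Fix $\tau>0$ with $\tau(1+m^2+|n|^2)^{\deg\Delta}<\tau_0$. For
$0<\tau'\le\tau$, Lemma~\ref{lem:filter}(ii) gives $\tau'$-extremal filters with
$\xi_l=\xi\exp(\pi\kappa n_l)$, provided $\xi$ is small. They are also
$\tau$-extremal. As $\tau'\to0$, Lemma~\ref{lem:filter}(i) gives
$\zeta_l-\zeta_N\to0$, $\ell_l-\ell_N\to\kappa n_l$ and $\wh n\to n$. Thus
(\ref{c1}) and (\ref{c2}) hold for small $\tau'$, which proves (i).
\end{proof}

\section{Construction of the Weighting Transfer Functions}\label{sec:weights}

In this section and the next, $H_1,\dots,H_r$ are polynomials over $\mQ$ in
$d:=12N+1$ variables, of degree at most $d_0$, and $H:=\min_kH_k$. We assume that
the absolute values of the coefficients of each $H_k$ sum to at most $1$. The
construction also uses a rational parameter $\eps\in(0,1]$. \emph{All constants,
including those in $O(\cdot)$, depend only on $(N,r,d_0)$.} In particular, they do
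not depend on $\eps$, on the coefficients of the $H_k$, or on the controller.

\subsection{Linear Relations among Unit Vectors}

The following lemma, proved in Appendix~\ref{app:spheres}, replaces the polynomials
by linear equations in variables $t\in\mR^M$ and $w\in\mC^M$ subject to
\begin{equation}\label{spheres}
 t_j^2+|w_j|^2=1,\qquad j=1,\dots,M.
\end{equation}

\begin{lem}\label{lem:spheres}
One can compute a system $\cL$ of homogeneous linear equations in $(t,w)$, with
coefficients in $\mQ(i)$ bounded by $C$, which contains the equation $w_M=t_{M-1}$
and has the following properties. The number $M>d+1$ depends only on $(N,r,d_0)$.
\begin{enumerate}
\item[(i)] If $x\in[-1,1]^d$ and $0\le y\le H(x)_+^6$, then $\cL$ and
(\ref{spheres}) have a solution with $(t_1,\dots,t_d)=x$ and $w_M=y$.
\item[(ii)] If $t\in\mR^M$ and $w\in\mC^M$ satisfy $\cL$ and (\ref{spheres}) with
errors at most $\delta$, then
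\[
 \Re w_M\le C\big(\delta+H(t_1,\dots,t_d)_+^6\big).
\]
\end{enumerate}
\end{lem}

\subsection{A Frequency Dependent Quadratic Form}

A \emph{block} is a triple $\beta=(j,\pm,k)$ with $1\le j\le M$ and $k\in\{1,2\}$.
Its \emph{twin} $\wt\beta$ is obtained by changing $k$, and $j\pm$ stands for
$(j,\pm,1)$. Put
\[
 \nu:=8M+3N,\qquad \nu_0:=8M+N .
\]
A vector $v\in\mC^\nu$ has a component $v_\beta\in\mC^2$ for each block and
components $v^l\in\mC^3$ for $l=1,\dots,N$. A vector $u\in\mC^{\nu_0}$ has
components $u_\beta\in\mC^2$ and $u^l\in\mC$. The isometry
$E:\mC^{\nu_0}\to\mC^\nu$ keeps the $u_\beta$ and replaces $u^l$ by
$(u^l,0,0)^\rT$.

Assign distinct integers $\sigma_\beta\in\{2,\dots,4M+1\}$ to the blocks, and put
$\sigma_0:=8M+4$. Let $\Sigma$ be the diagonal matrix which multiplies $u_\beta$ by
$\sigma_\beta$ and $u^l$ by $\sigma_0$. On $\mT$, define
\begin{equation}\label{q}
\begin{split}
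 q(v,u):={}&\sum_\beta\Big((\sigma_\beta^2-2\eps)|v_\beta|^2
      +\eps|v_\beta-u_\beta|^2\Big)\\
 &+\sigma_0^2\sum_l\Big(|v^l_1|^2+a_1|v^l_1-u^l|^2
      +(1-a_1)|v^l_2|^2+(1-a_2)|v^l_3|^2\Big).
\end{split}
\end{equation}
Note that $q(v,u)\ge|v|^2$. Every positive rational number is a sum of four rational
squares, and on $\mT$
\begin{gather*}
 16a_1=2+|1-z|^2+|1-z^2|^2,\qquad 16(1-a_1)=6+|1+z|^2+|1+z^2|^2,\\
 16(1-a_2)=8+|1+z^2|^2 .
\end{gather*}
Hence $q(v,u)=|Z_1v-Z_0u|^2$ for some polynomial matrices $Z_0,Z_1$ over $\mQ$ of
degree at most two.

\subsection{Interpolation Conditions}

Put $z_1:=\frac12$, $z_2:=-\frac12$, $p_\alpha:=z-z_\alpha$ for $\alpha=1,2$, and
$p:=p_0p_1p_2$. Fix polynomials $\varpi_0,\varpi_1,\varpi_2$ over $\mQ(i)$ such
that $\varpi_k$ is congruent to $1$ modulo $p_k$ and to $0$ modulo the other two
factors of $p$. Let $\cJ_l:=\{12l-11,\dots,12l\}$ be the set of positions of
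$x^{(l)}$ in $x$. We use the following test signals $u\in\cA^{\nu_0}$, whose
unspecified components are zero:
\begin{itemize}
\item $\mathsf{s}_\alpha$, for $\alpha=1,2$, has $u_\beta=\varpi_\alpha e_\alpha$
for all blocks $\beta$;
\item $\mathsf{r}_l$, for $l=1,\dots,N$, has $u^l=1$, and $u_\beta=\varpi_0e_1$ for
the blocks with $j\in\cJ_l$.
\end{itemize}
Let $\cM_\rin\subset\cA^\nu$ be the $\cA$-module generated by $p\cA^\nu$ and the
vectors $E\mathsf{s}_\alpha$ and $E\mathsf{r}_l$.

For $v\in\mC^\nu$, define the linear forms
\[
 \mathsf{t}_j(v):=\frac{1}{2i}\,e_1^\rT(v_{j+}-v_{j-}),\qquad
 \mathsf{w}_j(v):=\frac1i\,e_2^\rT v_{j+}.
\]
Let $\cM_\rout$ be the $\cA$-module of all $v\in\cA^\nu$ such that
\begin{enumerate}
\item[(a)] $v_\beta\equiv v_{\wt\beta}\bmod p$ for all $\beta$;
\item[(b)] $e_\alpha^\rT(v_{j+}+v_{j-})=-2i\eps\,e_{3-\alpha}^\rT v_{M+}$ at the
point $z_\alpha$, for all $j$ and $\alpha=1,2$;
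\item[(c)] $(\mathsf{t}(v),\mathsf{w}(v))$ satisfies the equations $\cL$ at the
point $z_1$;
\item[(d)] $(v^l_1,v^l_2)^\rT\equiv\cP\,(\mathsf{t}_j(v))_{j\in\cJ_l}\bmod p_0$ for
all $l$.
\end{enumerate}
Condition (d) copies the data of the filters into the blocks, and (c) tests the
polynomial inequalities. Condition (b) ties the slack of the blocks to the outcome
of this test. Condition (a) will be used to remove poles.

Both modules contain $p\cA^\nu$. By Lemma~\ref{lem:BL} in Appendix~\ref{app:BL},
one can compute inner matrices over $\mQ(i)$, of McMillan degree at most $5\nu$,
with
\[
 \cM_\rin=\Psi_\rin\cA^\nu,\qquad \cM_\rout=\Psi_\rout\cA^\nu .
\]
Let $b$ be the product of the factors $(z-z_*)/(1-\overline{z_*}z)$ over the zeros
$z_*$ of $p$, with multiplicities. Since $b\cA^\nu=p\cA^\nu\subset\cM_\rin$, the
matrix $b\Psi_\rin^{-1}$ has entries in $\cA$. We use the plant (\ref{plant}) and
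the weights (\ref{WW}) with
\begin{equation}\label{TTT}
 T_0:=-bZ_0\Sigma^{-1},\qquad T_1:=Z_1\Psi_\rout,\qquad
 T_2:=b\Psi_\rin^{-1}E\Sigma^{-1}.
\end{equation}
For $K\in\cK$, with the components $K_1,K_2$ from (\ref{doubled}), put
\begin{equation}\label{U}
 U:=\Psi_\rout K_1\Psi_\rin^{-1}E,\qquad
 \wt U:=\Psi_\rout^\#K_2\Psi_\rin^{-1}E .
\end{equation}
The first block column of $\Xi W_\rout GW_\rin\Xi^*$ maps $\Sigma u$ to the vector
with the components $b(Z_1Uu-Z_0u)$ and $bZ_1^\#\wt Uu$. On $\mT$, the squared norm
of this vector is
\begin{equation}\label{norm}
 q(Uu,u)+|Z_1^\#\wt Uu|^2\ \ge\ q(Uu,u)+|\wt Uu|^2 .
\end{equation}
If $K$ is passive, then $\wt U=0$, and $\gamma(K)^2$ is the maximum of
$q(Uu,u)/|\Sigma u|^2$ over $\mT$ and $u\ne0$.

\section{Existence and Nonexistence of Suboptimal Controllers}
\label{sec:controllers}

\subsection{Construction of Passive Controllers}

The first lemma turns a solution of the polynomial inequalities into a controller.

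\begin{lem}\label{lem:yes}
For the weights (\ref{WW}), (\ref{TTT}), one can compute a passive controller with
algebraic coefficients and $\gamma(K)=1$. If $H(x)>0$ for some
$x\in[-\frac12,\frac12]^d$ formed from $N$ filters, then there is a passive
controller with $\gamma(K)<1$.
\end{lem}

\begin{proof}
Let $x\in[-\frac12,\frac12]^d$ be formed from $N$ filters. Let $y\in[0,1]$, put
$\varrho:=(1+\eps^2y^2)^{-1/2}$, and suppose that
\begin{equation}\label{y}
 y\le H(x/\varrho)_+^6 .
\end{equation}
Since $x/\varrho\in[-1,1]^d$, Lemma~\ref{lem:spheres}(i) gives a solution $(t,w)$
with $\varrho\,(t_1,\dots,t_d)=x$ and $w_M=y$. The matrices
\[
 V_{(j,\pm,k)}:=\varrho\left(\eps yI_2\pm
 i\begin{bmatrix}t_j&\overline{w_j}\\ w_j&-t_j\end{bmatrix}\right)
\]
are unitary by (\ref{spheres}). Let $\wh U$ be the block diagonal inner matrix
formed from these matrices and the $N$ filters.

We claim that $\wh U\cM_\rin\subset\cM_\rout$. It suffices to check
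$v=\wh UEu$ for each test signal $u$. Condition (a) holds because twins have the
same matrices and the same inputs. Let $u=\mathsf{s}_\alpha$. Then $v$ vanishes
modulo $p/p_\alpha$, and both sides of (b) equal $2\varrho\eps y$ at $z_\alpha$. If
$\alpha=1$, then $(\mathsf{t}(v),\mathsf{w}(v))=\varrho\,(t,w)$ at $z_1$, which
gives (c). Now let $u=\mathsf{r}_l$. All $v_\beta$ vanish at $z_1$ and $z_2$, which
gives (b) and (c). For $j\in\cJ_l$ we have $\mathsf{t}_j(v)=\varpi_0x_j$, so (d)
holds for this $l$ by the definition of the data. For the other indices, both sides
of (d) are zero. This proves the claim.

It follows that $K_1:=\Psi_\rout^{-1}\wh U\Psi_\rin$ has entries in $\cA$ and is
inner. The passive controller $K:=\langle K_1\rangle$ has $U=\wh UE$, and
\[
 q(Uu,u)-|\Sigma u|^2
 =-2\varrho\eps^2y\sum_\beta|u_\beta|^2-\sigma_0^2\sum_l\mu_l|u^l|^2,
\]
where $\mu_l>0$ is the difference between the two sides of (\ref{filter}) for the
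$l$th filter. Since $\mT$ is compact, $\gamma(K)<1$ if $y>0$, and $\gamma(K)=1$ if
$y=0$.

If $H(x)>0$, then (\ref{y}) holds for small $y>0$ by continuity. For $y=0$, it
always holds. In this case we may take $\tau=0$ and let every filter be a constant
rational rotation with the first column $(\frac45,\frac35,0)^\rT$. Then $x$ is
rational, and an algebraic solution $(t,w)$ can be computed \cite{Tar}.
\end{proof}

\subsection{Approximate Block Structure of a Suboptimal Controller}

We now consider an arbitrary, possibly active, controller $K\in\cK$ with
$\gamma(K)<1$. By (\ref{PRc}) and (\ref{norm}), the matrices (\ref{U}) satisfy
\begin{equation}\label{main}
 U^*U-\wt U^*\wt U=I,\qquad q(Uu,u)+|\wt Uu|^2<|\Sigma u|^2\quad(u\ne0)
\end{equation}
on $\mT$. In particular, $\|U\|+\|\wt U\|\le C$ there. Consider the $8M$ columns
which correspond to the inputs $u_\beta$. In these columns, let $V$ consist of the
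rows of $U$ indexed by the blocks, let $L$ consist of the other rows of $U$, and
let $\wt L$ consist of all rows of $\wt U$. Thus $V$ is a square matrix with
$(2\times2)$-entries $V_{\beta\beta'}$. The following lemma bounds its deviation
from a block diagonal unitary matrix in terms of the slack
\[
 \eta:=\|V+V^*\|\le C .
\]

\begin{lem}\label{lem:structure}
If $\eps$ is sufficiently small, then (\ref{main}) implies that, on $\mT$, $\eta>0$
and
\begin{gather}
 \|L\|^2+\|\wt L\|^2+\|V^*V-I\|+\max_{\beta\ne\beta'}\|V_{\beta\beta'}\|
   \le C\eps\eta,\label{s1}\\
 V+V^*\succcurlyeq-C\eps\eta I,\qquad \tr(V+V^*)\ge\eta/2 .\label{s2}
\end{gather}
\end{lem}

\begin{proof}
Let $\Lambda$ be the block diagonal matrix with the entries
$(\sigma_\beta^2-\eps)I_2$, and put $\lambda:=(4M+1)^2$. Then
$0\prec\Lambda\preccurlyeq\lambda I$ and $\frac38\sigma_0^2\ge\lambda+1$. For inputs
with all $u^l=0$, the relations (\ref{main}) give
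\begin{gather}
 V^*V+L^*L-\wt L^*\wt L=I,\label{VPR}\\
 \Omega:=V^*\Lambda V-\Lambda+(\lambda+1)L^*L+\wt L^*\wt L
   \ \prec\ \eps(V+V^*)\ \preccurlyeq\ \eps\eta I.\label{Omega}
\end{gather}
The matrix $VV^*-I$ is unitarily similar to $V^*V-I\succcurlyeq-L^*L$. Hence
\[
 \tr(V^*\Lambda V-\Lambda)=\tr\big(\Lambda(VV^*-I)\big)\ge-\lambda\tr(L^*L),
\]
and so
\[
 0\le\tr(L^*L+\wt L^*\wt L)\le\tr\Omega<8M\eps\eta .
\]
This proves $\eta>0$ and the bounds on $L$ and $\wt L$. By (\ref{VPR}), both
$V^*V-I$ and $VV^*-I$ are $O(\eps\eta)$.

The eigenvalues of $\Omega$ are less than $\eps\eta$ and have a nonnegative sum.
Thus $\|\Omega\|\le8M\eps\eta$, and $V^*\Lambda V-\Lambda=O(\eps\eta)$. It follows
that
\[
 \Lambda V-V\Lambda=(I-VV^*)\Lambda V+V(V^*\Lambda V-\Lambda)=O(\eps\eta).
\]
The $(\beta,\beta')$ entry of the left-hand side is
$(\sigma_\beta^2-\sigma_{\beta'}^2)V_{\beta\beta'}$. This completes the proof of
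(\ref{s1}).

Next, take the $(\beta,\beta)$ entry of (\ref{Omega}) and subtract
$\sigma_\beta^2-\eps$ times the same entry of the identity (\ref{VPR}). The terms
with $L$ and $\wt L$ remain positive semi-definite, so
\[
 \eps(V_{\beta\beta}+V_{\beta\beta}^*)\succcurlyeq
 \sum_{\beta'\ne\beta}(\sigma_{\beta'}^2-\sigma_\beta^2)
 V_{\beta'\beta}^*V_{\beta'\beta}\succcurlyeq-C\eps^2\eta^2I .
\]
Together with (\ref{s1}) and $\eta\le C$, this gives the first relation in
(\ref{s2}). For small $\eps$, the largest eigenvalue of $V+V^*$ is therefore $\eta$,
and the others are at least $-C\eps\eta$. The second relation follows.
\end{proof}

\subsection{A Lower Bound for All Physically Realizable Controllers}

The next lemma is the converse to Lemma~\ref{lem:yes}.

\begin{lem}\label{lem:no}
There is $\eps_0>0$, depending only on $(N,r,d_0)$, with the following property.
Suppose that $\eps\le\eps_0$, and that $H(x)\le0$ for every $x$ formed from $N$
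admissible pairs. Then $\gamma(K)\ge1$ for all $K\in\cK$.
\end{lem}

\begin{proof}
Assume that $\gamma(K)<1$, and let $\eps$ be so small that
Lemma~\ref{lem:structure} applies and $\|V^*V-I\|\le\frac12$. Put
$\delta:=\int\eta$, so that $0<\delta\le C$ and $\int\sqrt\eta\le\sqrt\delta$. We
will prove that $\delta\le C\eps\delta$, which is a contradiction for small $\eps$.

Two facts are used repeatedly. First, by Cauchy's formula, a matrix $F$ over $\cA$
and its derivative are $O(\int\|F\|)$ in the disc $|z|\le\frac12$. Second, since
$K_1$ has entries in $\cA$, we have $Uu\in\cM_\rout$ whenever $Eu\in\cM_\rin$.

\emph{Step 1: the blocks are nearly constant.}
For a constant vector $u$, the vector $pUu$ lies in $\cM_\rout$. By (a), the matrix
\[
 F_\beta:=V_{\beta\beta}-V_{\wt\beta\beta}
\]
therefore has entries in $\cA$, although $V$ may have poles in the disc. On $\mT$,
(\ref{s1}) gives $F_\beta=V_{\beta\beta}+O(\eps\eta)$. Hence
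$F_\beta+F_\beta^*=O(\eta)$ and $F_\beta^*F_\beta=I+O(\eta)$, and so
\[
 F_\beta^2+I=(F_\beta+F_\beta^*)F_\beta+(I-F_\beta^*F_\beta)=O(\eta)
 \quad\text{on }\mT.
\]
Define the Hermitian matrix $S_\beta:=(F_\beta(0)-F_\beta(0)^*)/2i$. The Schwarz
formula represents $F_\beta-iS_\beta$ as an integral of $F_\beta+F_\beta^*$ over
$\mT$. Therefore, for $|z|\le\frac12$,
\begin{equation}\label{const}
 F_\beta=iS_\beta+O(\delta),\qquad F_\beta'=O(\delta),\qquad
 S_\beta^2=I+O(\delta),
\end{equation}
where the last relation follows from $F_\beta(0)^2+I=O(\delta)$. Put
\[
 t_j:=(S_{j+})_{11}\in\mR,\qquad w_j:=(S_{j+})_{21}\in\mC .
\]
By (\ref{const}), these numbers satisfy (\ref{spheres}) with errors $O(\delta)$.

\emph{Step 2: the linear equations nearly hold.}
Let $v:=U\mathsf{s}_\alpha\in\cM_\rout$. By (\ref{s1}), the function
$v_\beta-\varpi_\alpha F_\beta e_\alpha$, whose entries lie in $\cA$, is
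$O(\eps\eta)$ on $\mT$. Thus
\begin{equation}\label{vF}
 v_\beta(z_\alpha)=F_\beta(z_\alpha)e_\alpha+O(\eps\delta).
\end{equation}
Substituting this into (b), and using (\ref{const}) on the right-hand side, we
obtain
\begin{equation}\label{pair}
 \big(F_{j+}(z_\alpha)+F_{j-}(z_\alpha)\big)_{\alpha\alpha}
 =2\eps\,(S_{M+})_{3-\alpha,\alpha}+O(\eps\delta).
\end{equation}
The entry of $S_{M+}$ here is $w_M$ for $\alpha=1$ and $\overline{w_M}$ for
$\alpha=2$. By (a) and (\ref{vF}), the blocks on the left-hand side may be replaced
by their twins. Summation gives
\begin{equation}\label{sum}
 \sum_\beta\Re\big(F_\beta(z_\alpha)\big)_{\alpha\alpha}
 =4M\eps\Re w_M+O(\eps\delta),\qquad\alpha=1,2 .
\end{equation}
Now take $\alpha=1$. By (\ref{const}) and (\ref{vF}), at the point $z_1$,
\[
 \mathsf{w}_j(v)=w_j+O(\delta),\qquad
 \mathsf{t}_j(v)=\tfrac12(S_{j+}-S_{j-})_{11}+O(\delta).
\]
Since $\cL$ contains the equation $w_M=t_{M-1}$, condition (c) shows that
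$\Im w_M=O(\delta)$. The imaginary part of (\ref{pair}) then gives
\begin{equation}\label{minus}
 (S_{j-})_{11}=-t_j+O(\delta).
\end{equation}
Hence $\mathsf{t}_j(v)=t_j+O(\delta)$ at $z_1$, and by (c), the vector $(t,w)$
satisfies $\cL$ with errors $O(\delta)$. Lemma~\ref{lem:spheres}(ii) yields
\begin{equation}\label{out}
 \Re w_M\le C\big(\delta+H(t_1,\dots,t_d)_+^6\big).
\end{equation}

\emph{Step 3: the stored data nearly come from admissible pairs.}
Fix $l$, and let $v$ and $\wt v$ be the columns of $U$ and $\wt U$ which correspond
to the input $u^l$. Split $v$ into the part $v_{\rm b}$ indexed by the blocks and
the remaining part $v_{\rm f}$. The first relation in (\ref{main}) gives, on $\mT$,
\[
 V^*v_{\rm b}+L^*v_{\rm f}-\wt L^*\wt v=0,\qquad
 |v_{\rm b}|^2+|v_{\rm f}|^2=1+|\wt v|^2\ge1 .
\]
By (\ref{s1}), it follows that $v_{\rm b}=O(\sqrt\eta)$. Put
$R:=|v_{\rm f}|^2-|v^l_1|^2-|v^l_2|^2$. Every entry of $v_{\rm f}$ has a weight of
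at least $\sigma_0^2(1-a)$ in (\ref{q}). Hence the inequality in (\ref{main})
implies
\[
 \Phi_1(v^l_1,v^l_2)+(1-a)R<0 .
\]
Since $1-|v^l_1|^2-|v^l_2|^2\le R+|v_{\rm b}|^2$, the identity (\ref{PhiPhi}) shows
that $\Phi_c(v^l_1,v^l_2)\le C\eta$ for both $c=1$ and $c=a$.

The column $v$ may have poles in the disc, so we pass to
$\wh v:=U\mathsf{r}_l\in\cM_\rout$ and put
$(\phi,\psi):=(\wh v^l_1,\wh v^l_2)\in\cA^2$. As $L=O(\sqrt\eta)$, this pair differs
from $(v^l_1,v^l_2)$ by $O(\sqrt\eta)$ on $\mT$. Thus it is bounded by $C$, and
\begin{equation}\label{viol}
 \Phi_c(\phi,\psi)\le C\sqrt\eta\quad\text{on }\mT,\qquad c\in\{1,a\}.
\end{equation}
For the blocks with $j\in\cJ_l$, we have
$\wh v_\beta=\varpi_0F_\beta e_1+O(\sqrt\eta)$ on $\mT$. By (\ref{const}) and
(\ref{minus}), the function $\mathsf{t}_j(\wh v)-\varpi_0t_j$ and its derivative
are therefore $O(\sqrt\delta)$ for $|z|\le\frac12$. Condition (d) now shows that the
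data of $(\phi,\psi)$ equal $(t_j)_{j\in\cJ_l}+O(\sqrt\delta)$.

By (\ref{viol}) and Lemma~\ref{lem:smooth} in Appendix~\ref{app:smooth}, applied
with $\mu=C\sqrt\delta$, these data are within $O(\delta^{1/6})$ of the data of an
admissible pair. This holds for every $l$. Hence $(t_1,\dots,t_d)$ is within
$O(\delta^{1/6})$ of a point which is formed from $N$ admissible pairs and has the
last entry $t_d$. At that point $H\le0$ by assumption. Both points lie in a ball of
radius $C$, on which $H$ has a Lipschitz constant at most $C$. Therefore
$H(t_1,\dots,t_d)\le C\delta^{1/6}$, and (\ref{out}) becomes
\begin{equation}\label{small}
 \Re w_M\le C\delta .
\end{equation}

\emph{Step 4: the slack vanishes.}
By (\ref{s1}) and (\ref{s2}), there is a constant $C_1$ such that the functions
\[
 \omega_\alpha:=\sum_\beta\Re(F_\beta)_{\alpha\alpha}+C_1\eps\eta,
 \qquad\alpha=1,2,
\]
are nonnegative on $\mT$ and satisfy
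$\omega_1+\omega_2\ge\frac12\tr(V+V^*)\ge\eta/4$. The Poisson kernel of the point
$z_\alpha=\pm\frac12$ takes values in $[\frac13,3]$. Integrating $\omega_\alpha$
against this kernel and using (\ref{sum}) and (\ref{small}), we obtain
\[
 \frac13\int\omega_\alpha\le
 \sum_\beta\Re\big(F_\beta(z_\alpha)\big)_{\alpha\alpha}+3C_1\eps\delta
 \le C\eps\delta .
\]
Thus $\delta\le4\int(\omega_1+\omega_2)\le C\eps\delta$, as required.
\end{proof}

\section{Undecidability of Coherent Quantum $\cH_\infty$ Synthesis}
\label{sec:main}

We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}: for every
recursively enumerable set $\cS\subset\mN$, there is a polynomial $\Delta(m,n)$
with integer coefficients such that $m\in\cS$ if and only if $\Delta(m,n)=0$ for
some integer vector $n$. In combination with the preceding lemmas, it leads to the
main result.

\begin{thm}\label{thm:main}
Let $\cS\subset\mN$ be recursively enumerable. There are a static passive plant of
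the form (\ref{plant}), a weight $W_\rin\in\cRH_\infty$ and a computable sequence
of weights $W_\rout^{(m)}\in\cRH_\infty$, $m\in\mN$, such that the costs $\gamma_m$
in (\ref{problem}) have the following properties.
\begin{enumerate}
\item[(i)] If $m\in\cS$, then $\gamma_m(K)<1$ for some passive $K\in\cK$.
\item[(ii)] If $m\notin\cS$, then $\gamma_m(K)\ge1$ for all $K\in\cK$.
\item[(iii)] For every $m$, one can compute a passive $K^{(m)}\in\cK$, with
algebraic coefficients, such that $\gamma_m(K^{(m)})=1$.
\end{enumerate}
All the weights have rational coefficients. Their dimensions do not depend on $m$,
and their McMillan degrees are bounded.
\end{thm}

\begin{proof}
Choose a nonconstant polynomial $\Delta$ for $\cS$, and let $H_1,\dots,H_r$ be
given by Lemma~\ref{lem:dioph}. For each $m$, divide $H_k(m,\cdot)$ by one plus the
sum of the absolute values of its coefficients. This does not change any sign, and
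the resulting polynomials satisfy the assumptions of Section~\ref{sec:weights} with
$(N,r,d_0)$ independent of $m$. Fix one rational
$\eps\in(0,\min(1,\eps_0)]$, with $\eps_0$ from Lemma~\ref{lem:no}, and define the
weights by (\ref{WW}) and (\ref{TTT}). The numbers $M$, $\nu$, $\nu_0$ and the
matrices $Z_0$, $Z_1$, $\Sigma$, $\Psi_\rin$ do not depend on $m$. Only $\Psi_\rout$
does, and it is computable and has degree at most $5\nu$. Assertion (i) follows from
Lemmas~\ref{lem:dioph}(i) and~\ref{lem:yes}. Assertion (ii) follows from
Lemmas~\ref{lem:dioph}(ii) and~\ref{lem:no}. Assertion (iii) is part of
Lemma~\ref{lem:yes}.
\end{proof}

The next corollary lists the consequences for controller design. In its last part,
a controller with $k$ \emph{additional vacuum fields} is a PR system with $k$
further inputs and outputs, which are not connected to the plant and do not enter
the cost.

\begin{cor}\label{cor:main}
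The following statements hold for the problem (\ref{problem}) with rational data,
even for one fixed plant and weights of fixed dimensions and bounded degree. They
remain true if only passive controllers are allowed.
\begin{enumerate}
\item[(i)] The existence of $K\in\cK$ with $\gamma(K)<1$ is undecidable, and is
equivalent to the halting problem. In particular, no finite system of polynomial
equations and inequalities over $\mQ$, computable from the data, has a real solution
exactly when such a controller exists.
\item[(ii)] No computable function of the data bounds the least order of a
controller with $\gamma(K)<1$ in all cases where one exists.
\item[(iii)] It is undecidable whether a given passive controller with algebraic
coefficients is optimal.
\item[(iv)] The least number of additional vacuum fields which makes a cost below
$1$ attainable is not computable, even on instances where it is known to be finite.
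\end{enumerate}
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to the halting set $\cS$. For a fixed controller
order, the conditions $K\in\cK$ and $\gamma(K)<1$, with or without passivity, form
a first-order formula over the real field. Its satisfiability is decidable
\cite{Tar}. A search over the orders shows that the solvable instances are
recursively enumerable, and the theorem reduces $\cS$ to them. A system as in (i),
or a bound as in (ii), would make $\cS$ decidable, again by \cite{Tar}. For (iii),
note that $K^{(m)}$ is optimal if and only if $m\notin\cS$.

For (iv), a controller which exchanges its $\nu$ fields with $\nu$ additional fields
has the cost $\|T_0\|_\infty$. This is less than $1$, because
$q(0,u)<|\Sigma u|^2$ for $u\ne0$. Thus the least number of additional fields is at
most $\nu$, and it is zero if and only if $m\in\cS$.
\end{proof}

Part (i) covers every criterion which consists of finitely many algebraic Riccati
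equations, matrix inequalities and rank conditions computable from the data. The
last corollary shows that frequency weights are not essential.

\begin{cor}\label{cor:unweighted}
Given a stable passive plant with algebraic coefficients, a selection of its
exogenous input and output fields, and a rational level, it is undecidable whether
some $K\in\cK$ makes the $\cH_\infty$ norm of the selected block of $G$ smaller
than this level.
\end{cor}

\begin{proof}
Take the instances of Theorem~\ref{thm:main} for the halting set. Compute an
integer $c$ which exceeds the $\cH_\infty$ norms of
$\begin{bmatrix}T_1&T_0\end{bmatrix}$ and
$\begin{bmatrix}T_2^\rT&I\end{bmatrix}^\rT$. After division by $c$, each of these
two matrices is a block of an inner matrix, by spectral factorization and inner
completion. Inner matrices with this property and with algebraic coefficients can be
found by a search over the degree \cite{Tar}. Connect the corresponding passive
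systems after and before the exogenous fields of the plant (\ref{plant}), and regard
all their remaining fields as exogenous. The result is a stable passive plant with
$P_{22}=0$ and the same set $\cK$. One block of its closed-loop transfer matrix is
$c^{-2}W_\rout GW_\rin$, and we take the level $c^{-2}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

When the field channels of the controller are prescribed and its order is free, the
suboptimal coherent quantum weighted $\cH_\infty$ control problem is equivalent to
the halting problem. The same model matching problem without the PR constraint is
decided by linear matrix inequalities. Thus an exact finite criterion for coherent
$\cH_\infty$ synthesis must restrict the plants and weights, bound the controller
order, or relax the formulation, for example by admitting unweighted vacuum fields
as in \cite{JNP}.

The scope of the result has three limits. The number of fields is fixed but large,
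and nothing is claimed for controllers with only a few fields. The construction
gives no fixed gap below the level $1$, so it leaves open whether the optimal cost
can be approximated to any prescribed accuracy. Finally, Lemma~\ref{lem:structure}
uses a matrix inequality at every frequency, and the argument does not apply to the
weighted $\cH_2$ problem of \cite{SP}.

\begin{thebibliography}{99}

\bibitem{BGR} J.~A. Ball, I.~Gohberg and L.~Rodman.
\emph{Interpolation of Rational Matrix Functions}. Birkh\"auser, 1990.

\bibitem{BL} L.~Baratchart and J.~Leblond. Hardy approximation to $L^p$ functions
on subsets of the circle with $1\le p<\infty$.
\emph{Constructive Approximation}, 14:41--56, 1998.

\bibitem{BG} V.~Blondel and M.~Gevers. Simultaneous stabilizability of three linear
systems is rationally undecidable.
\emph{Mathematics of Control, Signals, and Systems}, 6:135--145, 1993.

\bibitem{BT} V.~D. Blondel and J.~N. Tsitsiklis. The boundedness of all products of
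a pair of matrices is undecidable.
\emph{Systems \& Control Letters}, 41:135--140, 2000.

\bibitem{BP} D.~I. Bondar and A.~N. Pechen. Uncomputability and complexity of
quantum control. arXiv:1907.10082, 2019.

\bibitem{GA} P.~Gahinet and P.~Apkarian. A linear matrix inequality approach to
$H_\infty$ control.
\emph{International Journal of Robust and Nonlinear Control}, 4:421--448, 1994.

\bibitem{Gar} J.~B. Garnett. \emph{Bounded Analytic Functions}.
Academic Press, 1981.

\bibitem{JNP} M.~R. James, H.~I. Nurdin and I.~R. Petersen. $H^\infty$ control of
linear quantum stochastic systems.
\emph{IEEE Transactions on Automatic Control}, 53:1787--1803, 2008.

\bibitem{KM} M.~Kapovich and J.~J. Millson. Universality theorems for configuration
spaces of planar linkages. \emph{Topology}, 41:1051--1107, 2002.

\bibitem{Lof} J.~L\"ofberg. Static output-feedback stabilization is NP-hard.
arXiv:2609.16886, 2026.

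\bibitem{MP} A.~I. Maalouf and I.~R. Petersen. Coherent $H^\infty$ control for a
class of annihilation operator linear quantum systems.
\emph{IEEE Transactions on Automatic Control}, 56:309--319, 2011.

\bibitem{Mat} Yu.~V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{Meg} A.~Megretski. H-Infinity optimal decentralized matching model is not
always rational. arXiv:1305.5856, 2013.

\bibitem{NJP} H.~I. Nurdin, M.~R. James and I.~R. Petersen. Coherent quantum LQG
control. \emph{Automatica}, 45:1837--1846, 2009.

\bibitem{OPSW} J.~Ouaknine, A.~Pouly, J.~Sousa-Pinto and J.~Worrell. On the
decidability of membership in matrix-exponential semigroups.
arXiv:1601.05002, 2016.

\bibitem{Ric} D.~Richardson. Some undecidable problems involving elementary
functions of a real variable. \emph{Journal of Symbolic Logic}, 33:514--520, 1968.

\bibitem{RA} Scalar $H_\infty$ rational approximation is NP-hard.
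Preprint, arXiv:2612.46146.

\bibitem{ShP} A.~J. Shaiju and I.~R. Petersen. A frequency domain condition for the
physical realizability of linear quantum systems.
\emph{IEEE Transactions on Automatic Control}, 57:2033--2044, 2012.

\bibitem{SP} A.~Kh. Sichani and I.~R. Petersen. Quantum linear coherent controller
synthesis: a linear fractional representation approach. arXiv:1703.07531, 2017.

\bibitem{SPV} A.~Kh. Sichani, I.~R. Petersen and I.~G. Vladimirov. Parameterization
of stabilizing linear coherent quantum controllers. arXiv:1503.02118, 2015.

\bibitem{Tar} A.~Tarski.
\emph{A Decision Method for Elementary Algebra and Geometry}.
University of California Press, 1951.

\bibitem{VP} S.~L. Vuglar and I.~R. Petersen. Quantum noises, physical
realizability and coherent quantum feedback control.
\emph{IEEE Transactions on Automatic Control}, 62:998--1003, 2017.

\bibitem{ZP} G.~Zhang and I.~R. Petersen. Coherent feedback $H^\infty$ control of
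quantum linear systems. arXiv:2604.06574, 2026.

\bibitem{ZDG} K.~Zhou, J.~C. Doyle and K.~Glover.
\emph{Robust and Optimal Control}. Prentice Hall, 1996.

\end{thebibliography}

\appendix

\section{Polynomial Inequalities and Unit Vectors}\label{app:spheres}

\begin{proof}[Proof of Lemma~\ref{lem:spheres}]
Introduce real variables $y_1,y_2,h_1,\dots,h_r$ and the equations
\begin{equation}\label{polysys}
 y_2^2H_k(x)=y_1^2+h_k^2\quad(k=1,\dots,r),\qquad y=y_1^{12}.
\end{equation}
Under the assumptions of (i), they have a solution with all variables in $[-1,1]$.
Indeed, if $y=0$, set the new variables equal to zero. If $y>0$, take $y_2=1$,
$y_1=y^{1/12}$ and $h_k=(H_k(x)-y_1^2)^{1/2}$, and recall that $H_k(x)\le1$.

Introduce a variable for every monomial in $(x,y_1,y_2,h)$ of degree between $2$
and $\max(d_0+2,12)$. Each of them is a product of two monomials of lower degree,
and
\[
 \mu\mu'=\Big(\frac{\mu+\mu'}2\Big)^2-\Big(\frac{\mu-\mu'}2\Big)^2 .
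\]
Introduce variables also for these half-sums, half-differences and their squares.
Denote all the variables by $t_j$, with $x$ in the first $d$ positions. Then
(\ref{polysys}) becomes a system of affine equations with bounded rational
coefficients and of equations $t_j^2=t_k$. In the situation of (i), all the
variables remain in $[-1,1]$.

We now form $\cL$. Add an index $o$ and the equation $w_o=0$, and multiply the
constant terms of the affine equations by $t_o$. Replace each equation $t_j^2=t_k$
by
\[
 t_{j'}=t_{j''},\qquad w_{j'}=t_j+\frac{i(t_o-t_k)}2,\qquad
 w_{j''}=\frac{t_o+t_k}2,
\]
where $j'$ and $j''$ are two new indices. For real $t$, these equations give
\begin{equation}\label{square}
 (t_{j'}^2+|w_{j'}|^2)-(t_{j''}^2+|w_{j''}|^2)=t_j^2-t_ot_k .
\end{equation}
Finally, add one more index. Number the indices so that this one is $M$ and
$y=t_{M-1}$, and add the equation $w_M=t_{M-1}$.

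To prove (i), take $t_o=1$. Every $w_j$ prescribed by $\cL$ then has modulus at
most $1$, and $|w_{j'}|=|w_{j''}|$. Hence the remaining coordinates can be chosen to
satisfy (\ref{spheres}), with $t_{j'}=t_{j''}$.

To prove (ii), we may assume that $\delta\le1$, since otherwise $|w_M|\le2\delta$.
All variables are then bounded, and $t_o=\pm1+O(\delta)$ for one of the signs. By
(\ref{square}), the numbers $\pm t_j$, with this sign, satisfy the affine and
quadratic equations with errors $O(\delta)$. By induction on the degree of the
monomials, they satisfy (\ref{polysys}) with errors $O(\delta)$. If the sign is
negative, then $\Re w_M=-y_1^{12}+O(\delta)\le C\delta$. If it is positive, then
$y_1^2\le C(\delta+H(t_1,\dots,t_d)_+)$ and $\Re w_M=y_1^{12}+O(\delta)$. The
required bound holds in both cases.
\end{proof}

\section{Inner Representation of Interpolation Conditions}\label{app:BL}

The following lemma is a rational case of the Beurling--Lax theorem; see
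\cite{BGR}. We include the proof to show that the construction is effective.

\begin{lem}\label{lem:BL}
Let $\cM$ be an $\cA$-module with $p\cA^\nu\subset\cM\subset\cA^\nu$, specified over
$\mQ(i)$ by generators or by linear equations on the remainders modulo $p$. Then one
can compute an inner matrix $\Psi$ over $\mQ(i)$, of McMillan degree at most $5\nu$,
such that $\cM=\Psi\cA^\nu$.
\end{lem}

\begin{proof}
The quotient $\cA^\nu/p\cA^\nu$ has dimension $5\nu$, so linear algebra provides
finitely many generators of $\cM$ over $\mQ(i)$, which include the columns of $pI$.
We use induction on the codimension of $\cM$. Suppose that the values of the
generators span $\mC^\nu$ at every zero of $p$. Then they do so everywhere in the
closed disc. Since $\cA$ is a principal ideal domain, the matrix of generators has a
right inverse over $\cA$, and $\cM=\cA^\nu$.

Otherwise, there are a zero $z_*$ of $p$ and a nonzero $c\in\mQ(i)^\nu$ such that
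$c^*v(z_*)=0$ for all $v\in\cM$. The matrix
\[
 B:=I+\Big(\frac{z-z_*}{1-\overline{z_*}z}-1\Big)\frac{cc^*}{c^*c}
\]
is inner, has degree one, and satisfies
$B\cA^\nu=\{v\in\cA^\nu:c^*v(z_*)=0\}\supset\cM$. The module $B^{-1}\cM$ lies
between $p\cA^\nu$ and $\cA^\nu$, and its codimension is smaller by one. Apply the
induction hypothesis to it and multiply the result by $B$ on the left.
\end{proof}

\section{Approximation by Admissible Pairs}\label{app:smooth}

The last lemma corrects a pair which violates the admissibility conditions by a
small amount on average.

\begin{lem}\label{lem:smooth}
Let $(\phi,\psi)\in\cA^2$ be bounded by $C_0$. Suppose that
$\Phi_c(\phi,\psi)\le\vartheta$ on $\mT$ for $c\in\{1,a\}$, where $\vartheta\ge0$
and $\int\vartheta\le\mu$ with $\mu>0$. Then the data of $(\phi,\psi)$ are within
$C\mu^{1/3}$ of the data of an admissible pair, where $C$ depends only on $C_0$.
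\end{lem}

\begin{proof}
The constant pair $(\frac12,0)$ satisfies
$\Phi_c=-\frac34c+\frac14a_1\le-\frac12c\le-\frac18$. It is therefore admissible,
which settles the case $\mu\ge1$.

Let $\mu<1$, and put $\varrho:=1-\mu^{2/3}$. The Poisson kernel of the point
$\varrho e^{i\theta}$ is at most $2\mu^{-2/3}$. With respect to this kernel, the
mean of $|e^{i\theta'}-e^{i\theta}|^2$ is $2(1-\varrho)$, so the mean of
$|e^{i\theta'}-e^{i\theta}|$ is at most $\sqrt2\,\mu^{1/3}$. The function $\Phi_c$
is convex in the pair, and its coefficients are Lipschitz on $\mT$. Hence Jensen's
inequality gives
\[
 \Phi_c\big(\phi(\varrho z),\psi(\varrho z)\big)\le C_1\mu^{1/3},\qquad z\in\mT,
\]
with a constant $C_1>0$ which depends only on $C_0$. Put $k:=9C_1\mu^{1/3}$. By
convexity, the pair
\[
 \frac1{1+k}\Big(\phi(\varrho z)+\frac k2,\ \psi(\varrho z)\Big)
\]
satisfies $\Phi_c\le(C_1\mu^{1/3}-k/8)/(1+k)<0$, so it is admissible. It differs
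from $(\phi,\psi)$ by $O(\mu^{1/3})$ for $|z|\le\frac34$, and the bound on the data
follows from Cauchy's formula.
\end{proof}

\end{document}
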